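# Singular value error bounds and worst-case examples for time-limited balanced truncation of discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of time-limited balanced truncation of linear discrete-time systems is studied on a horizon of τ steps. The first part bounds the time-limited $h_2$ error by a weighted norm of the neglected singular values, without stability assumptions or an additive residual term. The constant depends only on τ, the reduced order $r$, the spectral radius of the reduced model, and a number β formed from the retained states. For a stable reduced model it is at most $\exp(2\sqrt{\beta\tau}+\beta/2)$, and it is $O(\tau^r)$ for fixed $r$ and β. The second part constructs stable systems with stable reduced models for which this growth occurs. The coefficient 2 in the exponent is optimal if the order and the numbers of inputs and outputs may grow with τ. The power $r$ is optimal to within one, even for a single input and output.

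## 1 Introduction

Consider a linear time-invariant discrete-time system

$$
\mathcal S:\quad x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(0)=0,
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. Its impulse response is $h(0)=0$, $h(k)=CA^{k-1}B$. It is called stable if the spectral radius satisfies $\rho(A)<1$. We seek a reduced order model (ROM) $\hat{\mathcal S}=(\hat A,\hat B,\hat C)$ of order $r\ge1$ whose output $\hat y$ is close to $y$ up to time τ. With

$$
\|u\|_\tau^2=\sum_{k=0}^\tau\|u(k)\|_2^2,\qquad \|\mathcal S\|_{h_2,\tau}^2=\sum_{k=0}^\tau\|h(k)\|_F^2,
$$

the Cauchy–Schwarz inequality gives $\max_{k\le\tau}\|y(k)-\hat y(k)\|_2\le\|\mathcal S-\hat{\mathcal S}\|_{h_2,\tau}\|u\|_\tau$.

Time-limited balanced truncation (TLBT), due to Gawronski and Juang [4], uses the Gramians

$$
P_\tau=\sum_{k=0}^{\tau-1}A^kBB^T(A^T)^k,\qquad Q_\tau=\sum_{k=0}^{\tau-1}(A^T)^kC^TCA^k .
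$$

With $F=A^\tau B$ and $G=CA^\tau$, they satisfy

$$
AP_\tau A^T+BB^T=P_\tau+FF^T,\qquad A^TQ_\tau A+C^TC=Q_\tau+G^TG. \tag{1}
$$

Suppose for now that both are positive definite. In balanced coordinates they equal $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, with decreasing entries. The ROM keeps the first $r$ states, and we partition $G=[G_1,\;G_2]$ accordingly.

For a stable system on the infinite horizon, the $h_\infty$ error of balanced truncation is at most twice the sum of the neglected singular values [1]. The terms $F$ and $G$ obstruct this argument on a finite horizon. Following continuous-time work of Redmann and Kürschner [11], Pontes Duff and Kürschner [9, Theorems 3.1 and 3.2] derived a trace formula for the error and deduced

$$
\|\mathcal S-\hat{\mathcal S}\|_{h_2,\tau}^2\le J(\tau)\,\sigma_{r+1}+J_{TL}(\tau). \tag{2}
$$

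This requires $\|A^k\|_2\le c\lambda^k$ and $\|\hat A^k\|_2\le\hat c\hat\lambda^k$ with $\lambda,\hat\lambda<1$. The coefficients involve these four constants and discarded blocks of the balanced realization, and $J_{TL}$ does not vanish with $\Sigma_2$. The experiments in [9] suggest that the neglected singular values alone are a useful error indicator.

For stable continuous-time systems on $[0,T]$, Redmann [10] later bounded the $L^2$ gain of the error by

$$
2\,e^{\gamma^2T/2}\sum_{i>r}\sigma_i,\qquad \gamma=\max\{\|G\Sigma^{-1/2}\|_2,\|F^T\Sigma^{-1/2}\|_2\}. \tag{3}
$$

This is the closest earlier result known to us. It has no residual term, but Gronwall's lemma introduces an exponential factor.

This paper determines how the factor in front of the singular values grows in discrete time. Define the increasing function

$$
\Phi_r(\kappa)=\begin{cases}e^{2\sqrt\kappa},&0\le\kappa\le r^2,\\ (e^2\kappa/r^2)^r,&\kappa\ge r^2.\end{cases}
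$$

It satisfies $\Phi_r(\kappa)\le e^{2\sqrt\kappa}$ for all κ. Put $\beta=\log\det(I+G_1\Sigma_1^{-1}G_1^T)$ and $\varrho=\max\{1,\rho(\hat A)\}$. The main result, Theorem 3.1, reads

$$
\|\mathcal S-\hat{\mathcal S}\|_{h_2,\tau}\le\varrho^\tau e^{\beta/2}\,\Phi_r(\beta\tau)\Big(\|\Sigma_2\|_F+\sqrt e\,\|G_2\Sigma_2^{1/2}\|_F\Big).
$$

It needs no stability assumption and extends to singular Gramians. The residual term and the four constants of (2) are absent. The product βτ plays the role of $\gamma^2T$ in (3), and for a stable ROM only its square root enters the exponent. Theorem 3.2 gives a corresponding bound of type (3), for positive definite Gramians and in terms of the spectral radii of all intermediate truncations.

Theorem 4.1 shows that $\log\Phi_r$ is the worst-case exponent up to a factor two and a term $O(\log\tau)$, for large τ, $2\le r\le\tau$ and $4/\tau\le\beta\le1$. The factor two disappears when $r\ge\beta\tau$. The examples also show that no polynomial in τ times $\sum_{i>r}\sigma_i$ bounds the error in general, even if both models are stable.

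The upper bounds rest on a logarithmic integral in the spirit of Bode's sensitivity integral [3]. It is applied to a perturbation determinant, a classical tool [5] that is used for rank-one perturbations of contractions in [6]. The square root comes from the Poisson estimate familiar from the Nevanlinna class.

Section 2 collects preliminary results, including a gain estimate for contractions under feedback. Section 3 derives the error bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2 Preliminary results

### 2.1 TLBT in terms of the Hankel matrix

We use the square-root form of TLBT, which allows singular Gramians. It yields the same model as the eigensystem realization algorithm [7]. Let

$$
\mathcal R=[B,AB,\dots,A^{\tau-1}B],\qquad \mathcal O=[C^T,A^TC^T,\dots,(A^T)^{\tau-1}C^T]^T,
$$

$$
H=\mathcal O\mathcal R=\big(h(i+j-1)\big)_{i,j=1}^\tau,\qquad H'=\mathcal OA\mathcal R=\big(h(i+j)\big)_{i,j=1}^\tau .
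$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$. We assume throughout that $\sigma_r>0$. Let $U$ and $V$ contain $r$ leading left and right singular vectors. TLBT is the projection with

$$
\mathcal W=\mathcal O^TU\Sigma_1^{-1/2},\qquad\mathcal V=\mathcal RV\Sigma_1^{-1/2},
$$

that is, $\hat{\mathcal S}=(\mathcal W^TA\mathcal V,\mathcal W^TB,C\mathcal V)$.

Write $E_j$ for the $j$th block column of the identity matrix of suitable size, and $Z$ for the upward block shift. Set $L=G\mathcal R=[h(\tau+1),\dots,h(2\tau)]$, so that $H'=ZH+E_\tau L$. Multiplying the reduced state by $\Sigma_1^{1/2}$ turns the ROM into

$$
M=U^TZU+U^TE_\tau\Gamma,\qquad\tilde B=U^THE_1,\qquad\tilde C=E_1^TU,\qquad\text{where }\ \Gamma=LV\Sigma_1^{-1}. \tag{4}
$$

The bounds will use

$$
\beta=\log\det(I+\Gamma\Gamma^T),\qquad\delta=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2},\qquad\theta=\|L(I-VV^T)\|_F. \tag{5}
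$$

With $G_1=G\mathcal V$ we have $LV=G_1\Sigma_1^{1/2}$, and therefore

$$
\Gamma=G_1\Sigma_1^{-1/2},\qquad\theta^2=\operatorname{tr}(GP_\tau G^T)-\operatorname{tr}(G_1\Sigma_1G_1^T). \tag{6}
$$

For positive definite Gramians this gives $\theta=\|G_2\Sigma_2^{1/2}\|_F$, as in the introduction.

### 2.2 Growth of rational functions

Below, $\langle\cdot\rangle_t$ denotes the mean over the circle $|\zeta|=t$, and $\log^+=\max\{\log,0\}$.

**Lemma 2.1.** Let $\psi(\zeta)=N(\zeta)/\prod_{i=1}^r(1-\mu_i\zeta)$, where $|\mu_i|<1$ and $N$ is a polynomial of degree at most $r$. Suppose that $\langle\log^+|\psi|\rangle_1\le\beta/2$. Then, for $0<\alpha_0\le\alpha$,

$$
|\psi(\zeta)|\le e^{\beta/2+\beta\alpha_0}(\alpha/\alpha_0)^r\qquad\text{on }|\zeta|=\frac{\alpha}{1+\alpha}.
$$

*Proof.* Assume $N\not\equiv0$, and replace each factor $\zeta-z$ of $N$ with $|z|<1$ by $1-\bar z\zeta$. This yields

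$$
\psi_0(\zeta)=c\prod_{i=1}^r\frac{1-a_i\zeta}{1-\mu_i\zeta},\qquad|a_i|\le1,
$$

with $|\psi|\le|\psi_0|$ in the unit disc and equality on its boundary.

Put $s=\alpha/(1+\alpha)$ and $s_0=\alpha_0/(1+\alpha_0)$, and let $|z|=1$. The function $\log|\psi_0|$ is the Poisson integral of its boundary values. At radius $s_0$ the Poisson kernel is at most $1+2\alpha_0$, so $|\psi_0(s_0z)|\le e^{\beta/2+\beta\alpha_0}$.

The map $a\mapsto(1-as)/(1-as_0)$ sends the closed unit disc onto the disc with diameter $[\frac{1-s}{1-s_0},\frac{1+s}{1+s_0}]$. Applying this to each factor gives

$$
\left|\frac{\psi_0(sz)}{\psi_0(s_0z)}\right|\le\left(\frac{(1+s)(1-s_0)}{(1+s_0)(1-s)}\right)^r=\left(\frac{1+2\alpha}{1+2\alpha_0}\right)^r\le\left(\frac{\alpha}{\alpha_0}\right)^r.\qquad\square
$$

### 2.3 Contractions under feedback

Let Ω be a matrix with $\|\Omega\|_2\le1$, and let $\Gamma=[\Gamma_\xi,\Gamma_w]$ be arbitrary. Consider the system with state $\xi\in\mathbb R^r$, inputs $w,v$ and output $d$ given by

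$$
\begin{bmatrix}\xi(k+1)\\ d(k)\end{bmatrix}=\Omega\begin{bmatrix}\xi(k)\\ w(k)\\ f(k)\end{bmatrix},\qquad f(k)=\Gamma_\xi\xi(k)+\Gamma_ww(k)+v(k),\qquad\xi(0)=0. \tag{7}
$$

If $[T,\Omega_w,\Omega_f]$ is the first block row of Ω, then the state matrix of (7) is $M=T+\Omega_f\Gamma_\xi$.

**Proposition 2.1 (Time-limited gain).** Let $\beta=\log\det(I+\Gamma\Gamma^T)$ and $\varrho=\max\{1,\rho(M)\}$. Then

$$
\|d\|_\tau\le\varrho^\tau e^{\beta/2}\Phi_r(\beta\tau)\big(\|w\|_\tau+\sqrt e\,\|v\|_\tau\big).
$$

*Proof.* Fix $0<t<1/\varrho$. Let $\Xi_w$ and $\Xi_v$ be the transfer functions from $w$ and $v$ to $d$, acting on generating functions such as $\sum_k w(k)\zeta^k$. Define

$$
\mathcal D(\zeta)=I-\zeta\Gamma_\xi(I-\zeta T)^{-1}\Omega_f,\qquad\mathcal N(\zeta)=\Gamma_w+\zeta\Gamma_\xi(I-\zeta T)^{-1}\Omega_w .
$$

The function $\det\mathcal D=\det(I-\zeta M)/\det(I-\zeta T)$ is analytic and has no zeros for $|\zeta|\le t$. It equals one at the origin. Hence

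$$
\langle\log|\det\mathcal D|\rangle_t=0. \tag{8}
$$

*Step 1: a pointwise estimate.* For $|\zeta|=t$ and complex vectors $w,v$, solve the equations (7) with $\xi(k+1)$ replaced by $\xi/\zeta$. Then $d=\Xi_ww+\Xi_vv$ and $\mathcal Df=\mathcal Nw+v$. Since Ω is a contraction and $|\zeta|<1$, we have $\|d\|_2^2\le\|w\|_2^2+\|f\|_2^2$. Thus

$$
\|\Xi_w\|_2^2\le1+\|\mathcal D^{-1}\mathcal N\|_2^2,\qquad\|\Xi_v\|_2\le\|\mathcal D^{-1}\|_2. \tag{9}
$$

*Step 2: a logarithmic integral.* Put $\Delta=I+\Gamma\Gamma^T$. Parseval's identity and $\Omega_w\Omega_w^T+\Omega_f\Omega_f^T\preceq I-TT^T$ give

$$
\langle\mathcal D\mathcal D^*+\mathcal N\mathcal N^*\rangle_t\preceq I+\Gamma_w\Gamma_w^T+\sum_{j\ge0}\Gamma_\xi T^j(I-TT^T)(T^T)^j\Gamma_\xi^T\preceq\Delta, \tag{10}
$$

because the series telescopes. Let $\lambda_i(\zeta)>0$ be the eigenvalues of $\Delta^{-1/2}\mathcal D\mathcal D^*\Delta^{-1/2}$, and set

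$$
\nu=\|\Delta^{-1/2}\mathcal N\|_F^2,\qquad\varphi=\nu+\sum_i(\lambda_i-1-\log\lambda_i).
$$

By (10), the mean of $\nu+\sum_i(\lambda_i-1)$ is at most zero. By (8), the mean of $-\sum_i\log\lambda_i$ is β. Therefore $\langle\varphi\rangle_t\le\beta$.

Every summand of φ is nonnegative. Keeping only ν and the summand for $\lambda=\min_i\lambda_i$, we get

$$
e^\varphi\ge\frac{e^{\lambda+\nu-1}}{\lambda}\ge\max\Big\{1+\frac\nu\lambda,\ \frac1{e\lambda}\Big\}.
$$

Moreover, $\|\mathcal D^{-1}\Delta^{1/2}\|_2^2=1/\lambda$ and $\Delta\succeq I$. So (9) implies $\|\Xi_w\|_2^2\le e^\varphi$ and $\|\Xi_v\|_2^2\le e^{1+\varphi}$. It follows that

$$
\langle\log^+\|\Xi\|_2\rangle_t\le\beta/2\qquad\text{for }\ \Xi\in\{\Xi_w,\ e^{-1/2}\Xi_v\}.
$$

*Step 3: return to the time domain.* Both transfer functions have the state matrix $M$. Hence Lemma 2.1 applies to $\psi(\zeta)=a^*\Xi(t\zeta)b$ for all unit vectors $a,b$. It bounds $\|\Xi\|_2$ on the circle of radius $\varsigma=t\alpha/(1+\alpha)$.

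Set the inputs to zero after time τ and apply Parseval's identity on that circle. This gives

$$
\varsigma^\tau\|d\|_\tau\le e^{\beta/2+\beta\alpha_0}(\alpha/\alpha_0)^r\big(\|w\|_\tau+\sqrt e\,\|v\|_\tau\big),\qquad\varsigma^{-\tau}\le t^{-\tau}e^{\tau/\alpha}.
$$

If $\beta>0$, put $\omega=\min\{r,\sqrt{\beta\tau}\}$ and choose $\alpha=\tau/\omega$, $\alpha_0=\omega/\beta$. Then $\alpha_0\le\alpha$ and

$$
e^{\tau/\alpha+\beta\alpha_0}(\alpha/\alpha_0)^r=e^{2\omega}(\beta\tau/\omega^2)^r=\Phi_r(\beta\tau).
$$

If $\beta=0$, let $\alpha=\alpha_0\to\infty$. Finally, let $t\to1/\varrho$. $\square$

**Remark 2.1.** Let $v=0$ and $a=1+\|\Gamma\|_2^2$. Then $\|\xi(k+1)\|_2^2+\|d(k)\|_2^2\le a(\|\xi(k)\|_2^2+\|w(k)\|_2^2)$. Summation with the weights $a^{-k-1}$ gives $\|d\|_\tau\le a^{(\tau+1)/2}\|w\|_\tau$. This is the discrete form of the Gronwall argument behind (3). It can be the better estimate when βτ is small, but it is exponential in τ even when $M$ is stable.

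## 3 Output error bounds for time-limited balanced truncation

### 3.1 Error bound in the time-limited $h_2$ norm

We now write the TLBT error in the form (7). For $1\le k\le\tau$, let

$$
z(k)=U^THE_k,\qquad w(k)=(I-UU^T)HE_k,\qquad v(k)=L(I-VV^T)E_k .
$$

Then $\sum_k\|w(k)\|_F^2=\delta^2$ and $\sum_k\|v(k)\|_F^2=\theta^2$. Since $\Gamma U^TH=LVV^T$, we also have

$$
HE_k=Uz(k)+w(k),\qquad h(\tau+k)=\Gamma z(k)+v(k).
$$

The Hankel structure gives $HE_{k+1}=ZHE_k+E_\tau h(\tau+k)$ for $k<\tau$. With (4), this becomes

$$
z(k+1)=Mz(k)+U^TZw(k)+U^TE_\tau v(k),\qquad z(1)=\tilde B .
$$

Put $\xi(k)=z(k)-M^{k-1}\tilde B$ and $f(k)=\Gamma\xi(k)+v(k)$. Using $h(k)=E_1^THE_k$, we obtain $\xi(1)=0$ and

$$
\begin{aligned}
\xi(k+1)&=U^T\big(Z(U\xi(k)+w(k))+E_\tau f(k)\big),&&1\le k<\tau,\\
h(k)-\hat h(k)&=E_1^T\big(U\xi(k)+w(k)\big),&&1\le k\le\tau .
\end{aligned}
$$

Extend all these sequences by zero at $k=0$. Each of their $m$ columns then follows (7), with $\Gamma_\xi=\Gamma$, $\Gamma_w=0$ and

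$$
\Omega(\xi,w,f)=\big(U^T(Z\eta+E_\tau f),\ E_1^T\eta\big),\qquad\eta=U\xi+(I-UU^T)w .
$$

This map is a contraction, because

$$
\|Z\eta+E_\tau f\|_2^2+\|E_1^T\eta\|_2^2=\|\eta\|_2^2+\|f\|_2^2\le\|\xi\|_2^2+\|w\|_2^2+\|f\|_2^2 .
$$

The state matrix is $M$, which is similar to $\hat A$. We apply Proposition 2.1 to each column and combine the columns by Minkowski's inequality. This proves the main result.

**Theorem 3.1.** Let $\mathcal S$ be any system with $\sigma_r>0$, and let $\hat{\mathcal S}$ be its TLBT model of order $r$. Let $\beta,\delta,\theta$ be given by (5), and let $\varrho=\max\{1,\rho(\hat A)\}$. Then

$$
\|\mathcal S-\hat{\mathcal S}\|_{h_2,\tau}\le\varrho^\tau e^{\beta/2}\,\Phi_r(\beta\tau)\,\big(\delta+\sqrt e\,\theta\big). \tag{11}
$$

In particular, if $\rho(\hat A)\le1$, then every input satisfies

$$
\max_{k\le\tau}\|y(k)-\hat y(k)\|_2\le e^{2\sqrt{\beta\tau}+\beta/2}\big(\delta+\sqrt e\,\theta\big)\|u\|_\tau .
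$$

Theorem 3.1 requires no singular value gap, no stability margin and no bound on the powers of $A$ or $\hat A$. Applied to $(A^T,C^T,B^T)$, it gives a second bound with $F^T$ in place of $G$. By (6), it can be evaluated from the Gramians, $G$ and the ROM, without the discarded blocks of a balanced realization.

### 3.2 Impact of the time-limited terms

Under the hypotheses of (2), put $g=c\lambda^\tau\|C\|_F$, so that $\|G\|_F\le g$. Then $\varrho=1$, $\beta\le g^2/\sigma_r$ and $\theta\le g\sqrt{\sigma_{r+1}}$. Thus the time-limited terms multiply the neglected singular values in (11), whereas $J_{TL}$ is added to them in (2). We do not claim that (11) is numerically smaller for every system.

Formula (4) gives $\|M\|_2^2\le1+\|\Gamma\|_2^2$, so $\varrho\le e^{\beta/2}$ always holds. For a stable minimal system, $\beta\le\|CA^\tau Q_\tau^{-1/2}\|_F^2$ and θ decay exponentially as $\tau\to\infty$. The right-hand side of (11) then tends to the Euclidean norm of the neglected infinite-horizon Hankel singular values. This limit is the bound of Balle, Panangaden and Precup [2, Section 7], stated there for scalar weighted automata.

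**Remark 3.1.** The term θ cannot be dropped. Take $\tau=2$, $r=1$, $h(1)=h(2)=h(3)=1$ and $h(k)=0$ for $k>3$. Then $\delta=0$ and $\hat A=3/4$, but the error is $1/4$.

If both models are stable and the Gramians are positive definite, β and θ can be eliminated in favour of the dimensions.

**Proposition 3.1 (Bound by the singular values alone).** Let $P_\tau$ and $Q_\tau$ be positive definite, and let $\tau\ge n$, $\rho(A)\le1$ and $\rho(\hat A)\le1$. With $\ell=\min\{m,p\}$,

$$
\|\mathcal S-\hat{\mathcal S}\|_{h_2,\tau}\le2\cdot4^{(\ell+1)n^2/\tau}\cdot28^{\,n\sqrt\ell}\,\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.
$$

*Proof.* By transposition we may assume $p=\ell$. Let $j=\lfloor\tau/n\rfloor\ge1$. We use the solution of Halász's problem by Lachance, Saff and Varga [8]: there is a polynomial $N$ of degree at most $j$ with

$$
N(0)=1,\qquad N(1)=0,\qquad\max_{|\zeta|\le1}|N(\zeta)|=\Big(\cos\frac{\pi}{2(j+1)}\Big)^{-(j+1)} .
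$$

Since $-x^{-2}\log\cos x$ increases on $(0,\pi/4]$, this maximum is at most $4^{1/(j+1)}\le4^{n/\tau}$.

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$, and write $\prod_iN(\mu_i\zeta)=1+\sum_{k=1}^\tau a_k\zeta^k$. Parseval's identity gives $1+\sum_k|a_k|^2\le16^{n^2/\tau}$. Each polynomial $z^jN(\mu_i/z)$ vanishes at $z=\mu_i$, so the Cayley–Hamilton theorem gives $A^\tau=-\sum_ka_kA^{\tau-k}$. Hence $G^TG\preceq(\sum_k|a_k|^2)Q_\tau$.

For $\gamma=\|G\Sigma^{-1/2}\|_2$ in balanced coordinates, this means $1+\gamma^2\le16^{n^2/\tau}$. Consequently $\beta\tau\le\ell n^2\log16$ and

$$
\delta+\sqrt e\,\theta\le(1+\sqrt e\,\gamma)\delta\le2\sqrt{1+\gamma^2}\,\delta .
$$

Insert these estimates in (11) and use $2\sqrt{\log16}<\log28$. $\square$

The constant is large, but it stays bounded as τ grows and does not depend on the entries of $A$, $B$, $C$.

### 3.3 Error bound by the sum of the neglected singular values

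Assume now that the Gramians are positive definite and that $\mathcal S$ is balanced. The subscript $[i]$ denotes truncation to the first $i$ states. For $r<i\le n$, put

$$
\beta_i=\log\det\big(I+G_{[i]}\Sigma_{[i]}^{-1}G_{[i]}^T\big)+\log\det\big(I+F_{[i]}^T\Sigma_{[i]}^{-1}F_{[i]}\big),
$$

$$
\varrho_i=\max\{1,\rho(A_{[i-1]}),\rho(A_{[i]})\}.
$$

As in [10], we remove one state at a time and work with the sum and the difference of two consecutive state vectors.

Fix $i$ and drop the subscript $[i]$. Define

$$
X=\begin{bmatrix}\Sigma^{1/2}A\\ C\end{bmatrix}\Sigma^{-1/2},\quad Y=\Sigma^{-1/2}[A\Sigma^{1/2},\,B],\quad\Gamma_o=G\Sigma^{-1/2},\quad\Gamma_c=F^T\Sigma^{-1/2}.
$$

The leading blocks of (1) give $X^TX\preceq I+\Gamma_o^T\Gamma_o$ and $YY^T\preceq I+\Gamma_c^T\Gamma_c$. Thus $Y=(I+\Gamma_c^T\Gamma_c)^{1/2}Y_0$ with $\|Y_0\|_2\le1$, and so $Y^TY\preceq I+(\Gamma_cY_0)^T\Gamma_cY_0$.

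Let $x$ be the state of the model of order $i$. Let $\hat x$ be the state of the model of order $i-1$, padded with a zero, and let $d$ be the difference of their outputs. Set

$$
\xi=(\xi_-,\xi_+)=\big(\Sigma^{1/2}(x-\hat x),\ \sigma_i\Sigma^{-1/2}(x+\hat x)\big),\qquad w=2\sigma_iu .
$$

The map $(x,\hat x)\mapsto\xi$ is a bijection onto the hyperplane $\mathcal X\subset\mathbb R^{2i}$ on which the last entries of $\xi_-$ and $\xi_+$ agree. Define $a_\pm$ by

$$
\begin{bmatrix}a_-\\ d\end{bmatrix}=X\xi_-,\qquad a_+=Y\begin{bmatrix}\xi_+\\ w\end{bmatrix}.
$$

The vector $\hat x(k+1)$ differs from $A\hat x(k)+Bu(k)$ by a multiple of the last unit vector $e_i$. Hence $\xi(k+1)$ differs from $(a_-(k),a_+(k))$ by a multiple of $(e_i,-e_i)$, which is normal to $\mathcal X$. So $\xi(k+1)$ is the orthogonal projection of $(a_-(k),a_+(k))$ onto $\mathcal X$, and

$$
\|\xi(k+1)\|_2^2+\|d(k)\|_2^2\le\|\xi(k)\|_2^2+\|w(k)\|_2^2+\|f(k)\|_2^2,\qquad f=\Big(\Gamma_o\xi_-,\ \Gamma_cY_0\begin{bmatrix}\xi_+\\ w\end{bmatrix}\Big).
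$$

This holds for all $\xi(k)\in\mathcal X$ and all $w(k)$. It defines a contraction on the subspace of triples $(\xi,w,f)$ of this form, which we extend by zero on the orthogonal complement.

In an orthonormal basis of $\mathcal X$ we have therefore obtained a system (7) with $2i-1$ states and $v=0$. Its state matrix is similar to $\operatorname{diag}(A_{[i]},A_{[i-1]})$. Its feedback matrix satisfies $\Gamma\Gamma^T\preceq\operatorname{diag}(\Gamma_o\Gamma_o^T,\Gamma_c\Gamma_c^T)$, so $\log\det(I+\Gamma\Gamma^T)\le\beta_i$. Proposition 2.1 and the triangle inequality give the following result.

**Theorem 3.2.** If $P_\tau$ and $Q_\tau$ are positive definite, then every input satisfies

$$
\|y-\hat y\|_\tau\le2\sum_{i=r+1}^n\varrho_i^\tau\,e^{\beta_i/2}\,\Phi_{2i-1}(\beta_i\tau)\,\sigma_i\ \|u\|_\tau .
$$

To compare this with (3), let $\gamma_i=\max\{\|\Gamma_o\|_2,\|\Gamma_c\|_2\}$, so that $\beta_i\le(m+p)\gamma_i^2$. If the truncations of orders $r,\dots,n$ are stable, the Gronwall exponent $\gamma_i^2\tau/2$ is replaced by at most $2\gamma_i\sqrt{(m+p)\tau}+\beta_i/2$. In each summand, the factor from Remark 2.1 may be used instead whenever it is smaller.

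## 4 Worst-case examples

The examples below are specified by finitely supported impulse responses. They can therefore be realized with a nilpotent matrix $A$.

### 4.1 Prescribing the reduced state matrix

**Proposition 4.1 (Realization).** There is an absolute constant $\tau_0$ with the following property. Let $\tau\ge\tau_0$, $r\le\tau$ and $q=\tau^{-4/(\tau-1)}$. Let $M_0\in\mathbb R^{r\times r}$ have singular values $s_i$ with $\beta_0:=\sum_i\log^+s_i^2\le1$. Then there is a system with nilpotent $A$, $m=p=r$ and $\sigma_r>\sigma_{r+1}>0$ such that $\hat A$ is similar to $qM_0$, $\beta\le\beta_0+1/\tau$, and

$$
\|\mathcal S-\hat{\mathcal S}\|_{h_2,\tau}\ge\tau^{-18}\,\|M_0^{\tau-1}\|_2\,\big(\delta+\sqrt e\,\theta\big).
$$

*Proof.* Throughout, τ is large, and $O(\cdot)$ refers to the spectral norm with absolute constants.

*Step 1: the impulse response.* Take a singular value decomposition $M_0=W_1\operatorname{diag}(s_i)W_2^T$. Let $t_i=s_i$ if $s_i\le1$ and $t_i=1/s_i$ otherwise. Put

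$$
T=qW_1\operatorname{diag}(t_i)W_2^T,\quad D=(I-TT^T)^{1/2},\quad D_*=(I-T^TT)^{1/2},\quad\Gamma_0=D^{-1}(qM_0-T).
$$

Since $1-q^2\ge1/\tau$, we have $D,D_*\succeq\tau^{-1/2}I$. The squared singular values of $\Gamma_0$ are $q^2(s_i-t_i)^2/(1-q^2t_i^2)\le\max\{s_i^2-1,0\}$. Hence $\log\det(I+\Gamma_0\Gamma_0^T)\le\beta_0$ and $\Gamma_0=O(1)$.

Let $\epsilon=\tau^{-3}$. Define $h(k)=D(T^T)^{2\tau-1-k}D_*$ for $1\le k<2\tau$, and then add $\epsilon I$ to $h(\tau)$. Set $h(k)=0$ for $k>2\tau$. The value $h(2\tau)$ does not enter $H$ and is chosen in Step 3.

*Step 2: the singular vectors.* We have $H=U_0V_0^T+\epsilon\Pi$. Here Π is the block reversal matrix, and the $i$th blocks of $U_0$ and $V_0$ are $D(T^T)^{\tau-i}$ and $D_*T^{\tau-i}$. Telescoping sums and $\|T^{\tau-1}\|_2\le\tau^{-4}$ give

$$
U_0^TU_0=I+O(\tau^{-8}),\qquad V_0^TV_0=I+O(\tau^{-8}),\qquad U_0^TZU_0=T+O(\tau^{-8}).
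$$

It follows that $\Sigma_1=I+O(\epsilon)$ and $\sigma_{r+1}\le\epsilon$. Also $\sigma_{r+1}>0$, since $\operatorname{rank}H\ge r\tau-r$.

From $U=HV\Sigma_1^{-1}$ we get $U=U_0X+O(\epsilon)$ with $X^TX=I+O(\epsilon)$. Hence $U=U_0W+O(\epsilon)$, where $W$ is the orthogonal polar factor of $X$. In the same way, $V=V_0W'+O(\epsilon)$ with $W'$ orthogonal. Consequently, the matrices

$$
U_\tau:=U^TE_\tau=W^TD+O(\epsilon),\qquad V_\tau:=V^TE_\tau=W'^TD_*+O(\epsilon)
$$

have smallest singular values at least $\frac34\tau^{-1/2}$.

*Step 3: the choice of $h(2\tau)$.* Write $L=L_0+h(2\tau)E_\tau^T$, where $\|L_0\|_2\le\|H\|_2$. Then $\Gamma\Sigma_1=L_0V+h(2\tau)V_\tau^T$. Since $V_\tau$ is invertible, we can choose $h(2\tau)$ so that

$$
\Gamma=U_\tau^{-1}\big(qW^TM_0W-U^TZU\big).
$$

By (4), $M=qW^TM_0W$. The bracket equals $W^TD\Gamma_0W+O(\epsilon)=U_\tau\Gamma_0W+O(\epsilon)$, so $\Gamma=\Gamma_0W+O(\tau^{-5/2})$. The function $\log(1+x^2)$ is 1-Lipschitz, and therefore

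$$
\beta\le\beta_0+O(r\tau^{-5/2})\le\beta_0+1/\tau .
$$

Moreover, $h(2\tau)=O(\tau^{1/2})$. Thus $\theta\le\sqrt r\,\|L\|_2=O(\tau)$, while $\delta\le\epsilon\tau$.

*Step 4: the error.* We have $\tilde B=\epsilon U_\tau+O(\tau^{-4})$ and $\tilde C=E_1^THV\Sigma_1^{-1}=\epsilon V_\tau^T+O(\tau^{-4})$. Both have smallest singular value at least $\frac12\tau^{-7/2}$. Hence

$$
\|\hat h(1)\|_2\ge\tfrac14\tau^{-7},\qquad\|\hat h(\tau)\|_2\ge\tfrac14\tau^{-11}\|M_0^{\tau-1}\|_2 .
$$

On the other hand, $\|h(1)\|_2\le\tau^{-8}$ and $\|h(\tau)\|_2\le2\tau^{-3}$. Let $\mathcal E$ be the time-limited $h_2$ error. Time $1$ gives $\mathcal E\ge\tau^{-8}$, and time τ then gives

$$
\tfrac14\tau^{-11}\|M_0^{\tau-1}\|_2\le\mathcal E+2\tau^{-3}\le3\tau^5\mathcal E .
$$

Since $\delta+\sqrt e\,\theta=O(\tau)$, the claim follows. $\square$

For $r=1$ and $M_0\in[1,\sqrt e]$, the error is at least $\tau^{-18}\varrho^{\tau-1}(\delta+\sqrt e\,\theta)$. The factor $\varrho^\tau$ in (11) is therefore necessary, up to a power of τ.

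### 4.2 The worst case for stable reduced models

Let $\mathcal K(r,\tau,\kappa)$ be the supremum of $\|\mathcal S-\hat{\mathcal S}\|_{h_2,\tau}/(\delta+\sqrt e\,\theta)$ over all systems with stable $A$ and $\hat A$, $\sigma_r>\sigma_{r+1}>0$ and $\beta\tau\le\kappa$. The dimensions $n,m,p$ are unrestricted.

**Theorem 4.1.** There is an absolute constant $\tau_1$ such that, for $\tau\ge\tau_1$, $2\le r\le\tau$ and $4\le\kappa\le\tau$,

$$
\tau^{-21}e^{-\omega^2/r}\,\Phi_r(\kappa)\le\mathcal K(r,\tau,\kappa)\le\sqrt e\,\Phi_r(\kappa),\qquad\omega=\min\{r,\sqrt\kappa\}.
$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound we use a discrete Volterra operator, the classical example of growth like $e^{2\sqrt t}$. Let $N_0\in\mathbb R^{r\times r}$ have ones strictly above the diagonal and zeros elsewhere. Put

$$
b=\frac{\kappa-1}{\tau},\qquad\Lambda=\frac{b}{r-1}N_0,\qquad M_0=e^\Lambda .
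$$

The only positive eigenvalue of $\Lambda+\Lambda^T$ is the simple eigenvalue $b$. Let $Y$ have orthonormal columns, and let $\Pi_t$ be the orthogonal projector onto the range of $e^{t\Lambda}Y$. Then

$$
\frac{d}{dt}\log\det\big(Y^Te^{t\Lambda^T}e^{t\Lambda}Y\big)=\operatorname{tr}\big(\Pi_t(\Lambda+\Lambda^T)\big)\le b .
$$

Take for $Y$ the right singular vectors of $M_0$ with $s_i>1$ and integrate over $[0,1]$. This gives $\beta_0\le b$. Proposition 4.1 now provides a system with $\beta\tau\le\kappa$ and $\rho(\hat A)=q<1$.

It remains to bound $\|M_0^{\tau-1}\|_2$ from below. Put $x=b(\tau-1)\ge\kappa-2$ and $j=\lceil\omega\rceil-1$, so that $1\le j\le r-1$. The first row of $N_0^j$ has sum $\binom{r-1}{j}$. All terms of the exponential series are entrywise nonnegative, so

$$
\sqrt r\,\|M_0^{\tau-1}\|_2\ge\frac{x^j}{(j!)^2}\prod_{i=0}^{j-1}\Big(1-\frac i{r-1}\Big)\ge\frac1{e^2j}\Big(\frac{e^2x}{j^2}\Big)^je^{-j^2/(r-1)} .
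$$

Here we used $j!\le e\sqrt j\,(j/e)^j$ and $\int_0^t\log(1-s)\,ds\ge-t^2$. Furthermore,

$$
\frac{j^2}{r-1}\le\frac{j(j+1)}r\le\frac{\omega^2}r+1,\qquad\Big(\frac x\kappa\Big)^j\ge\Big(1-\frac2\kappa\Big)^{\kappa/2}\ge\frac14 .
$$

Since $\Phi_r(\kappa)=(e^2\kappa/\omega^2)^\omega$ and $\omega\ge2$, we also have

$$
\Big(\frac{e^2\kappa}{j^2}\Big)^j\ge\Big(\frac{e^2\kappa}{\omega^2}\Big)^{\omega-1}\ge\frac{4\,\Phi_r(\kappa)}{e^2\tau}.
$$

With $j\sqrt r\le\tau$, these estimates give $\|M_0^{\tau-1}\|_2\ge e^{-5}\tau^{-2}e^{-\omega^2/r}\Phi_r(\kappa)$. Proposition 4.1 completes the proof. $\square$

Because $\omega^2/r\le\omega\le\frac12\log\Phi_r(\kappa)$, the lower bound is always at least $\tau^{-21}\Phi_r(\kappa)^{1/2}$. For $\kappa\le r\le\tau$ the theorem gives

$$
\log\mathcal K(r,\tau,\kappa)=2\sqrt\kappa+O(\log\tau).
$$

Taking $\kappa/\log^2\tau\to\infty$ shows that the coefficient 2 in Theorem 3.1 cannot be lowered, even at the price of a power of τ.

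### 4.3 A single-input single-output example

The last example is a system with a long dead time and a weak early pulse.

**Proposition 4.2 (Fixed reduced order).** For every $r\ge2$ there are $c_r,C_r>0$ with the following property. For all sufficiently large τ there is a system with $m=p=1$, nilpotent $A$, stable $\hat A$ and $\sigma_r>\sigma_{r+1}>0$ such that

$$
\beta,\ \theta,\ \sigma_{r+1}\le C_r\qquad\text{and}\qquad\|\mathcal S-\hat{\mathcal S}\|_{h_2,\tau}\ge c_r\tau^{r-1/2}.
$$

*Proof.* Let $\chi(\zeta)=1+\chi_1\zeta+\dots+\chi_r\zeta^r$ be close to $(1-\zeta)^r$. Write $1/\chi=\sum_{j\ge0}a_j\zeta^j$, and put $a_j=0$ for $j<0$. For $\tau>2r$ and small ε, define

$$
h(\tau)=\epsilon,\qquad h(2\tau-r+j)=a_j\quad(0\le j\le r),
$$

and let $h$ vanish elsewhere.

The first $r$ and the last $r$ coordinates together span an invariant subspace of the symmetric matrix $H$. On its orthogonal complement, $H$ is ε times a reversal matrix. The compressions of $H$ and $H'$ to this $2r$-dimensional subspace do not depend on τ. At $\epsilon=0$ they are $\operatorname{diag}(0,K)$ and $\operatorname{diag}(0,K')$, where

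$$
K=(a_{i+j-r-1})_{i,j=1}^r,\qquad K'=(a_{i+j-r})_{i,j=1}^r .
$$

The matrix $K$ is anti-triangular with ones on its antidiagonal, so it is invertible. For small ε we therefore have $\sigma_r>\sigma_{r+1}=|\epsilon|$. The dominant subspace lies in the above subspace and has an orthonormal basis $Y$ that depends smoothly on $(\chi,\epsilon)$.

The first column of $H$ is $\epsilon e_\tau$. In the basis $Y$, the model (4) is thus

$$
M=Y^TH'Y(Y^THY)^{-1},\qquad\tilde B=\epsilon Y^Te_\tau,\qquad\tilde C=\epsilon\,e_\tau^TY(Y^THY)^{-1}.
$$

It does not depend on τ, and

$$
\sum_{k\ge0}\hat h(k+1)\zeta^k=\epsilon^2\frac{N(\zeta)}{\hat\chi(\zeta)},\qquad\hat\chi(\zeta)=\det(I-\zeta M),\qquad\deg N<r,
$$

with coefficients that are smooth in $(\chi,\epsilon)$.

At $\epsilon=0$, the recurrence $a_j=-\sum_l\chi_la_{j-l}$ for $j\ge1$ shows that $M=K'K^{-1}$ is the companion matrix with last row $(-\chi_r,\dots,-\chi_1)$. Also $e_r^TK^{-1}=e_1^T$. Hence $\hat\chi=\chi$ and $N=\zeta^{r-1}$ at $\epsilon=0$. By the implicit function theorem, there is a continuous choice $\chi=\chi(\epsilon,q)$ near $(\epsilon,q)=(0,1)$ for which $\hat\chi=(1-q\zeta)^r$.

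Fix $\epsilon>0$ so small that $N(1)\ge1/2$ at $q=1$. For $q=1$ we then have

$$
\hat h(k)\sim\epsilon^2N(1)\frac{k^{r-1}}{(r-1)!}\qquad(k\to\infty),
$$

whereas $|h(k)|\le\epsilon$ for $k\le\tau$. So the error is at least $2c_r\tau^{r-1/2}$ for some $c_r>0$ and all large τ. For each such τ, a value $q<1$ close enough to one makes the ROM stable and retains half of this error. Finally, $\|L\|_2$ and $1/\sigma_r$ are bounded independently of τ, and hence so are β and θ. $\square$

Here $\delta\le C_r\sqrt\tau$. The ratio of the error to $\delta+\sqrt e\,\theta$ is therefore at least of order $\tau^{r-1}$, while Theorem 3.1 bounds it by $O(\tau^r)$. Since $\sum_{i>r}\sigma_i\le C_r\tau$ and $r$ is arbitrary, no bound of the form $C\tau^a\sum_{i>r}\sigma_i$ with absolute constants $C,a$ holds for all stable systems with stable ROMs.

**Remark 4.1.** The Gramians in this section may be singular. They become positive definite if $\eta I$ is appended to $B$ as further columns and to $C$ as further rows. Because $\sigma_r>\sigma_{r+1}$, the quantities $\rho(\hat A),\beta,\delta,\theta$ and the error converge to their original values as $\eta\to0$. With these additional inputs and outputs, the same growth occurs in the setting of [9].

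## 5 Conclusion

The time-limited $h_2$ error of TLBT has been bounded by a weighted norm of the neglected singular values, for any discrete-time system with $\sigma_r>0$. For fixed β, the only factor that is exponential in the horizon comes from unstable eigenvalues of the ROM. The remaining factor is $e^{\beta/2}\Phi_r(\beta\tau)$. For positive definite Gramians, the same argument bounds the $\ell_2$ gain of the error in terms of the intermediate truncations.

The examples show that the coefficient in $2\sqrt{\beta\tau}$ is optimal when the dimensions may grow, and that the power $\tau^r$ is optimal to within one for fixed order. The best coefficient for a single input and output remains open, as does the exact exponent when $r$ is comparable to $\sqrt{\beta\tau}$.
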